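# HOW MUCH HARDER THAN LINEAR PROGRAMMING IS COMPLEX-VALUED BASIS PURSUIT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Basis Pursuit (BP) seeks a sparse solution of a linear system by minimizing the $\ell^1$ norm. For real data it is a linear program (LP), and an exact minimizer can be computed in polynomial time. This paper studies the complex case. We prove that, for Gaussian-integer matrices, deciding whether complex BP recovers a given 1-sparse vector is polynomial-time equivalent to deciding whether an arbitrary system of rational convex quadratic inequalities is feasible. We also prove that both problems are at least as hard as PosSLP, the sign problem for arithmetic circuits. Unless these problems are in P, no polynomial-time algorithm, with or without LP subroutines, can locate a minimizer of complex BP on all inputs, even with any error below $1/2$ allowed in each entry.

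Nevertheless, linear programming loses little as a means of *finding* sparse vectors. For Gaussian-integer data, two LPs of polynomial size return every vector that complex BP recovers, provided that the columns on its support are independent. The second LP has square roots among its coefficients, and the total time is polynomial if the entries of the vector have rational moduli. For arbitrary complex data, one LP with a fixed objective recovers all $k$-sparse vectors whenever complex BP recovers all $(k+1)$-sparse vectors.

## 1. INTRODUCTION

Let $\mathbf A=[\mathbf a_1,\dots,\mathbf a_m]$ be a complex $n\times m$ matrix, and suppose that we seek a sparse solution of

$$\mathbf A\mathbf s=\mathbf x. \tag{1}$$

Basis Pursuit [2] solves

$$\text{minimize }\ \|\mathbf s\|_1=\sum_j|s_j|\quad\text{subject to (1)}. \tag{2}$$

We say that BP *recovers* $\mathbf s^*$ if $\mathbf s^*$ is the unique minimizer of (2) for $\mathbf x=\mathbf A\mathbf s^*$. Write $\|\mathbf s\|_0$ for the number of nonzero entries of $\mathbf s$, and $\mathit{Spark}(\mathbf A)$ for the size of a smallest dependent set of columns. For unit-norm columns, write $M(\mathbf A)=\max_{j\ne l}|\mathbf a_j^H\mathbf a_l|$. Two classical results hold over both $\mathbb R$ and $\mathbb C$ [3, 4].

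**Theorem 1.** A solution of (1) with $\|\mathbf s^*\|_0<\frac12\mathit{Spark}(\mathbf A)$ is sparser than every other solution.

**Theorem 2.** If the columns have unit norm, BP recovers every $\mathbf s^*$ with $\|\mathbf s^*\|_0<\frac12(1+M(\mathbf A)^{-1})$.

The two fields differ in the cost of solving (2). Real BP is equivalent to linear programming [5], whereas complex BP is treated as a second-order cone program (SOCP). Sharif-Nassab *et al.* [1] pointed out that the early literature overlooked this difference, and asked how real-valued tools can be used instead. They applied real BP to $\mathcal R(\mathbf s)$, the vector of real and imaginary parts of $\mathbf s$, and obtained an LP with half of the guarantee of Theorem 2. This leaves two questions. Could some better transformation turn (2) into linear programming? And must an LP recover less than (2) does?

The first question is not settled by approximation. Interior-point methods, and the polyhedral approximations of Ben-Tal and Nemirovski [6], give a feasible point with nearly optimal *objective value*. Sparse recovery needs the *minimizer*. For an LP, polynomially many digits of the former determine the latter. We will see that this fails for (2).

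We work in the Turing model, with exact input, and compare (2) with two problems.

- **CQF** (convex quadratic feasibility): given convex polynomials $f_1,\dots,f_r$ of degree at most two with rational coefficients, decide whether some real $\mathbf u$ satisfies $f_j(\mathbf u)\le0$ for all $j$.
- **PosSLP** [7]: given a program that builds an integer from $1$ by additions, subtractions and multiplications, decide whether this integer is positive.

To our knowledge, neither is known to be in P. A polynomial-time algorithm for PosSLP would allow every constant-free decision procedure that makes polynomially many exact arithmetic operations and comparisons to be simulated in polynomial time. It would also solve the sum-of-square-roots problem [7].

In this paper, we show that deciding whether complex BP recovers the coordinate vector $\mathbf e_1$ is complete for CQF and hard for PosSLP (Theorems 3 and 4). The reduction leaves a constant gap between the minimizers, so the hardness extends to rough approximation. We then answer the second question by giving LPs that match the recovery guarantees of (2), exactly under arithmetic assumptions and up to one unit of sparsity in general (Theorems 5 and 6).

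The closest hardness result that we know is that of Tarasov and Vyalyi [8], who reduced PosSLP to semidefinite feasibility. Convex quadratic systems form a much narrower class, and the dual of (2), whose constraints are discs of fixed radius, is narrower still. We are not aware of an earlier PosSLP-hardness proof for either class. The distinction between nearly solving a problem and being near its solution was developed for fixed points in [9]. The barriers for BP in [10] rest on inexact input, and the phase transitions of complex BP in [11, 12] concern random instances. Our proof borrows two ideas: computing with linkages, from Kempe [13], and using curved constraints at doubly exponentially small scales, as in [14].

Section 2 contains the reductions, and Section 3 turns to recovery by linear programming.

## 2. THE REDUCTION

### 2.1. Main idea

Our main result is the following. A Gaussian integer is a complex number whose real and imaginary parts are integers.

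**Theorem 3.** From any instance of CQF one can construct, in polynomial time, a Gaussian-integer matrix $\mathbf A$ with $\mathit{Spark}(\mathbf A)\ge3$ such that, for $\mathbf x=\mathbf a_1$:

- if the instance is feasible, then $\mathbf e_1$ is the unique minimizer of (2);
- if it is infeasible, then every minimizer of (2) has $s_1=0$.

In both cases $\mathbf e_1$ is the unique sparsest solution, by Theorem 1. The proof works with the dual of (2).

**Definition 1.** A *disc system* is a finite list of constraints $|\ell_j(\boldsymbol\xi)|\le1$, where $\boldsymbol\xi$ is a **real** vector and the $\ell_j$ are non-constant affine functions with Gaussian-rational coefficients. It is *strictly feasible* if some $\boldsymbol\xi$ satisfies all the constraints strictly.

A complex unknown is treated as two real ones, so its conjugate may appear in the $\ell_j$. A real inequality $\ell\le0$ will always be entered as $|1+\ell|\le1$. This implies $\ell\le0$, and it holds strictly when $-2<\ell<0$.

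For $\mathbf a_1\ne\mathbf 0$, put

$$\nu(\mathbf A)=\min\Big\{\max_{j\ge2}|\boldsymbol\lambda^H\mathbf a_j| \;:\; \boldsymbol\lambda\in\mathbb C^n,\ \boldsymbol\lambda^H\mathbf a_1=1\Big\}.$$

**Lemma 1.** Let $\mathbf x=\mathbf a_1\neq\mathbf 0$.

(a) The least $\ell^1$ norm of a solution of (1) with $s_1=0$ is $1/\nu(\mathbf A)$. BP recovers $\mathbf e_1$ if and only if $\nu(\mathbf A)<1$. If $\nu(\mathbf A)>1$, every minimizer has $s_1=0$.

(b) From a disc system one can construct, in polynomial time, a Gaussian-integer matrix with $\mathit{Spark}(\mathbf A)\ge3$ and $\nu(\mathbf A)=\min_{\boldsymbol\xi}\max_j|\ell_j(\boldsymbol\xi)|$.

*Proof.* (a) The first claim is the duality between $\ell^1$ and $\ell^\infty$. Put $\mu=1/\nu(\mathbf A)$, which may be infinite. The other entries of a solution must represent $(1-s_1)\mathbf a_1$, so

$$\|\mathbf s\|_1\ge|s_1|+|1-s_1|\mu .$$

If $\mu>1$, this exceeds $1$ unless $s_1=1$, so $\mathbf e_1$ is the unique minimizer. If $\mu\le1$, a solution with $s_1=0$ is at least as good as $\mathbf e_1$. If $\mu<1$, the right side is at least $\mu+|s_1|(1-\mu)$, which exceeds $\mu$ unless $s_1=0$.

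(b) Let $\mathbf a_1=(1,0,\dots,0)^T$. For each $\ell_j(\boldsymbol\xi)=c_j+\boldsymbol\alpha_j^T\boldsymbol\xi$, append the column $(c_j,\boldsymbol\alpha_j^T)^T$ and its complex conjugate. Writing $\bar{\boldsymbol\lambda}=(1,\boldsymbol\xi^T)^T$, we see that $\nu(\mathbf A)$ is the minimum over *complex* $\boldsymbol\xi$ of

$$\max_j\max\{|\ell_j(\boldsymbol\xi)|,|\ell_j(\bar{\boldsymbol\xi})|\}.$$

This function is convex and invariant under conjugation, so it has a real minimizer. No appended column is zero or parallel to $\mathbf a_1$. Finally, keep only a longest column from each parallel class, and clear denominators. Neither step changes $\nu$. □

It remains to imitate convex quadratic inequalities by discs. Near a boundary point, a disc looks like a parabola. An exact decision, however, may require magnifying this neighborhood by a doubly exponential factor, and such a number is too long to write in the input. The discs must therefore compute it themselves.

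### 2.2. A disc system that squares

For real $t$, let

$$z(t)=\frac{1+it}{1-it}=\frac{1-t^2}{1+t^2}+i\,\frac{2t}{1+t^2},$$

a point of the unit circle. Put $t_0=1/8$ and $t_{r+1}=t_r^2/2$, so that $t_r=2\cdot2^{-2^{r+2}}$. Write $z_r=z(t_r)$.

**Lemma 2.** For every $N\ge1$ one can construct, in time polynomial in $N$, a disc system with $O(N)$ constraints and $O(N)$-bit coefficients, together with linear forms $Z_0,\dots,Z_N$ in its unknowns, with two properties. The system is strictly feasible, and every solution satisfies

$$|Z_r-z_r|\le 2t_N,\qquad 0\le r\le N. \tag{3}$$

*Proof.* **Squaring by two Möbius maps.** Let $c_1=-1+2i$ and $c_2=1/c_1$. For $c\in\{c_1,c_2\}$, the map

$$F_c(z)=\frac{z-\bar c}{1-cz}$$

preserves the unit circle. If $z=z(t)$, then $t=i(1-z)/(1+z)$, and hence

$$z(t^2/2)=\frac{2(1+z)^2-i(1-z)^2}{2(1+z)^2+i(1-z)^2}.$$

The denominator equals $(2+i)(z-c_1)(z-c_2)$. Since $F_{c_1}$ and $F_{c_2}$ have simple poles at $c_2$ and $c_1$, partial fractions give fixed Gaussian rationals $\beta_0,\beta_1,\beta_2$ with

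$$z_{r+1}=\beta_0+\beta_1F_{c_1}(z_r)+\beta_2F_{c_2}(z_r). \tag{4}$$

Moreover, if $|z|=1$ and $w^*=F_c(z)$, then $w^*(1-cz)=z-\bar c$ gives

$$\frac{w^*-z+\bar c}{c}=zw^*,\qquad 1-\bar c\bar z+cw^*=\bar zw^*. \tag{5}$$

Thus three real-affine functions of $(z,w^*)$ have modulus one: $w^*$ itself and the two left sides in (5).

**The system.** The unknowns are a real number $\tau$ and complex numbers $w_{r,1},w_{r,2}$ for $0\le r<N$. Define

$$Z_0=\tau z_0,\qquad Z_{r+1}=\beta_0\tau+\beta_1w_{r,1}+\beta_2w_{r,2}.$$

For each $r<N$ and $l\in\{1,2\}$, with $w=w_{r,l}$ and $c=c_l$, impose

$$|w|\le1,\qquad\Big|\frac{w-Z_r+\bar c\tau}{c}\Big|\le1,\qquad|\tau-\bar c\bar Z_r+cw|\le1. \tag{6}$$

Impose also, for a small $\kappa>0$ chosen below,

$$|\tau|\le1,\qquad 1-\tau\le\kappa\operatorname{Im}Z_N. \tag{7}$$

**The three discs determine $w$.** Take a solution, and put $e=1-\tau\ge0$ and $e_r=|Z_r-z_r|$. All implied constants below are absolute. Write $w=w^*(1+\omega)$ with $w^*=F_c(z_r)$, and put $\gamma=cz_r$. By (5), the three expressions in (6) are

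$$w^*(1+\omega),\qquad z_rw^*(1+\omega/\gamma)+O(e+e_r),\qquad\bar z_rw^*(1+\gamma\omega)+O(e+e_r).$$

Since $|1+\zeta|\ge1+\operatorname{Re}\zeta$, it follows that

$$\max\{\operatorname{Re}\omega,\ \operatorname{Re}(\omega/\gamma),\ \operatorname{Re}(\gamma\omega)\}\le O(e+e_r). \tag{8}$$

Now $|\arg c|\in(116^\circ,117^\circ)$ and $\arg z_r=2\arctan t_r\in(0,15^\circ)$. So $|\arg\gamma|\in(101^\circ,132^\circ)$, and the directions of $1,\gamma,1/\gamma$ leave no angular gap larger than $158^\circ$. Also $|\gamma|=5^{\pm1/2}$. The left side of (8) is therefore at least a positive absolute constant times $|\omega|$.

Hence $|\omega|=O(e+e_r)$, and (4) gives $e_{r+1}=O(e+e_r)$. As $e_0=e$, there is an absolute integer constant $C_0\ge1$ with $e_r\le C_0^{\,r}e$ for all $r\le N$.

Choose $\kappa=\frac12C_0^{-N}$. Then (7) gives $e\le\kappa\operatorname{Im}z_N+e/2$. Consequently $e_r\le C_0^{N}e\le\operatorname{Im}z_N\le2t_N$, which is (3).

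**Strict feasibility.** Put $h=\kappa\operatorname{Im}z_N\in(0,1)$, and take $\tau=1-h/2$ and $w_{r,l}=\tau F_{c_l}(z_r)$. By (4), $Z_r=\tau z_r$. By (5), every expression in (6) has modulus $\tau<1$. Finally, $1-\tau-\kappa\operatorname{Im}Z_N=h(\frac12-\tau)$ lies in $(-2,0)$. □

This already shows, with no complexity assumption, that polynomially many digits of the objective value do not locate the minimizer.

**Corollary 1.** For every $N\ge1$ there is a matrix with $O(N)$ columns and $O(N)$-bit Gaussian-integer entries for which BP recovers $\mathbf e_1$, although $\mathbf A\mathbf s=\mathbf a_1$ has a solution with $s_1=0$ and $\|\mathbf s\|_1\le1+2^{-2^N}$.

*Proof.* Apply Lemma 1(b) to the system of Lemma 2. Strict feasibility gives $\nu<1$. Every solution has $\tau\ge1-2t_N$, by (3) with $r=0$, and $|\tau|\le1$ is one of the constraints. So $\nu\ge1-2t_N$, and Lemma 1(a) applies. □

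### 2.3. From discs to convex quadratic inequalities

We use two published results.

- **Ball bound** [15]. There is an absolute constant $C$ with the following property. Let a nonempty real set be defined by integer polynomial equations and weak inequalities of degree at most three, with total encoding length $L$. Then it contains a point whose coordinates are at most $2^{2^{CL}}$ in absolute value.
- **Attainment** [16]. A convex quadratic function that is bounded below on a nonempty set defined by finitely many convex quadratic inequalities attains its minimum there.

**Lemma 3.** An instance of CQF can be transformed in polynomial time into an equivalent one whose constraints have the forms

$$\mathbf g_j^T\mathbf u\le h_j\quad(\text{integer coefficients}),\qquad u_p^2\le u_q\quad((p,q)\text{ in a given list}). \tag{9}$$

One can also compute a polynomially bounded integer $K$ such that $H=2^{2^K}$ has these properties:

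- $\|\mathbf g_j\|_1+|h_j|\le H$ for all $j$;
- if (9) is feasible, it has a solution with $\|\mathbf u\|_\infty\le H$;
- otherwise, every $\mathbf u$ violates some constraint by at least $1/H$.

*Proof.* Symmetric Gaussian elimination writes each quadratic part as a positive rational combination of squares of rational linear forms. Introduce one variable for each form and one for an upper bound on its square. This gives (9). The first property holds for large enough $K$, and the second follows from the ball bound.

For the third, write (9) as $f_j(\mathbf u)\le0$, and minimize $v$ subject to $f_j(\mathbf u)\le v$ for all $j$. If (9) is infeasible, the minimum $v^*$ is attained and is positive. Slater's condition holds, so the system

$$f_j(\mathbf u)\le v,\quad\mu_j\ge0,\quad\mu_j(f_j(\mathbf u)-v)=0,\quad\sum_j\mu_j=1,\quad\sum_j\mu_j\nabla f_j(\mathbf u)=\mathbf 0,\quad vy=1$$

has a solution. By convexity, every solution has $v=v^*$. The ball bound then gives $1/v^*=y\le H$ for a polynomially bounded $K$. □

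*Proof of Theorem 3.* Start from (9). Increasing $K$ preserves Lemma 3, so we may assume that $H$ exceeds any required absolute constant. Take the system of Lemma 2 with $N=J+3$, where $J=K+2$. Put

$$t=t_J=2H^{-16},\qquad\eta=2t_N=t^8/64,\qquad\theta_r=\frac{\operatorname{Im}z_r}{\operatorname{Re}z_r},\qquad\theta=\theta_J,\qquad\delta=2\theta^2.$$

These numbers occur only in the analysis, not in the constructed system. Note that $2t\le\theta\le3t$ and $2.8\sqrt t\le\theta_{J-1}\le3\sqrt t$.

The affine form $\Delta=4(1-\operatorname{Re}Z_J)$ will represent the unit of length $\delta$. By (3), every solution of the system of Lemma 2 satisfies

$$\Delta=\frac{8t^2}{1+t^2}+O(\eta)=\delta\,(1+O(t^2)). \tag{10}$$

**Multiplication by a small constant.** For real affine forms $U,V$, let $T_r(U,V)$ denote the constraint

$$|Z_r+U-iV|\le1.$$

We have $\operatorname{Re}(\bar z_r(U-iV))=(\operatorname{Re}z_r)(U-\theta_rV)$, $\operatorname{Re}z_r\ge\frac12$ and $|Z_r-z_r|\le\eta$. Therefore

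$$T_r(U,V)\ \Longrightarrow\ U\le\theta_rV+2\eta. \tag{11}$$

Conversely,

$$\theta_rV-U>U^2+V^2+2\eta\ \Longrightarrow\ T_r(U,V)\text{ holds strictly}. \tag{12}$$

Indeed, the hypothesis of (12) gives $|z_r+U-iV|^2<1-2\eta\le(1-\eta)^2$.

**The system.** Add a real vector $\mathbf X$ of the same length as $\mathbf u$, a real unknown $S$, and real unknowns $P,Y$ for each pair $(p,q)$. Add the constraints

$$T_{J-1}(S,\Delta),\qquad\mathbf g_j^T\mathbf X\le h_j\Delta+S\quad\text{for all }j, \tag{13}$$

and, for each pair,

$$|1-P+iX_p|\le1,\qquad T_J(P,Y),\qquad T_J(Y,X_q+S). \tag{14}$$

The whole disc system is constructed in polynomial time.

**If the disc system is feasible, so is (9).** Take a solution and put $\mathbf u=\mathbf X/\delta$. From (10), (11) and (13),

$$S/\delta\le O(\sqrt t),\qquad\mathbf g_j^T\mathbf u\le h_j+O(Ht^2+\sqrt t).$$

The first constraint in (14) gives $X_p^2\le2P$. Applying (11) to the other two yields

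$$X_p^2\le2\theta Y+4\eta\le\delta(X_q+S)+8\eta.$$

After division by $\delta^2$, this reads $u_p^2\le u_q+O(\sqrt t)$. So $\mathbf u$ violates no constraint of (9) by more than $O(H^{-8})$, which is less than $1/H$. By Lemma 3, (9) is feasible.

**If (9) is feasible, the disc system is strictly feasible.** Take a solution of (9) with $\|\mathbf u\|_\infty\le H$, and a strict solution of the system of Lemma 2. Put

$$\mathbf X=\delta\mathbf u,\qquad S=\delta\sqrt t,\qquad Y=\theta\delta\big(u_q+\tfrac23\sqrt t\big),\qquad P=\theta^2\delta\big(u_q+\tfrac13\sqrt t\big).$$

The two sides of the condition in (12) are as follows.

| Constraint | Lower bound on $\theta_rV-U$ | $U^2+V^2+2\eta$ |
|---|---|---|
| $T_{J-1}(S,\Delta)$ | $\delta\sqrt t\ge t^{5/2}$ | $O(t^4)$ |
| $T_J(Y,X_q+S)$ | $\theta\delta\sqrt t/3\ge t^{7/2}$ | $O(H^2t^4)$ |
| $T_J(P,Y)$ | $\theta^2\delta\sqrt t/3\ge t^{9/2}$ | $O(H^2t^6)$ |

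Since $H^2=O(t^{-1/8})$, all three constraints hold strictly. Next,

$$2P-X_p^2=\delta^2\big(u_q-u_p^2+\tfrac13\sqrt t\big)\ge t^{9/2},$$

whereas $P^2=O(H^2t^8)$. Hence $|1-P+iX_p|<1$. Finally, $\mathbf g_j^T\mathbf X-h_j\Delta-S$ is at most $\delta(O(Ht^2)-\sqrt t)<0$, and its absolute value is $O(H^2t^2)<2$. So the linear constraints in (13) also hold strictly.

Now apply Lemma 1(b). We obtain $\nu(\mathbf A)<1$ when (9) is feasible, and $\nu(\mathbf A)>1$ when it is not. Lemma 1(a) completes the proof. □

### 2.4. Completeness and arithmetic circuits

**Theorem 4.** Consider the problem of deciding, for a given Gaussian-integer matrix, whether complex BP recovers $\mathbf e_1$. Under polynomial-time many-one reductions, this problem is equivalent to CQF, and PosSLP reduces to both.

The proof needs convex quadratic inequalities that perform exact arithmetic. The graph of multiplication is not convex, but this is no obstacle when all values are stored on the unit circle.

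**Lemma 4.** Let a program start from $0$ and $1$ and use the operations $(t+t')/2$, $(t-t')/2$ and $tt'$. In polynomial time one can construct an instance of CQF that has exactly one solution, and this solution contains $z(t)$ for every value $t$ that the program computes.

*Proof.* Suppose that earlier constraints force the entries of $\boldsymbol\zeta\in\mathbb C^3$ to take certain values of modulus one. Let $D$ be an affine function and $E$ a polynomial of degree at most two, with $|E(\boldsymbol\zeta)|=|D(\boldsymbol\zeta)|\ge1$ at these values. For a new complex unknown $w$, impose the four constraints

$$\operatorname{Re}\big(\sigma(D(\boldsymbol\zeta)w-E(\boldsymbol\zeta))\big)+\tfrac14(|w|^2-1)+C_1(\|\boldsymbol\zeta\|_2^2-3)\le0,\qquad\sigma\in\{\pm1,\pm i\}. \tag{15}$$

Let $D_1$ be the linear part of $D$, and $E_2$ the quadratic part of $E$. Since $|D_1w|\le|D_1|^2+\frac14|w|^2$, these constraints are convex as soon as $C_1\|\boldsymbol\zeta\|_2^2\ge|D_1(\boldsymbol\zeta)|^2+|E_2(\boldsymbol\zeta)|$ for all $\boldsymbol\zeta$.

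At the forced values the last term of (15) vanishes, and $w^*=E/D$ satisfies (15). Conversely, any solution satisfies

$$\frac{|w-w^*|}{\sqrt2}\le\frac{1-|w|^2}{4}\le\frac{1-|w|}{2}\le\frac{|w-w^*|}{2}.$$

So (15) forces $w=w^*$, which again has modulus one.

We apply this twice for each operation, starting from $z(0)=1$ and $z(1)=i$. All values of the program lie in $[-1,1]$. Let $z=z(t)$ and $z'=z(t')$ be the inputs of an operation with result $t''$. First force $y=zz'$, using $\boldsymbol\zeta=(z,z',1)$, $D=1$ and $E=zz'$.

Next put $a=1+z$ and $b=i(1-z)$, and define $a',b'$ in the same way. Then $b=ta$ and $|a|\ge\sqrt2$. The number $G=t''aa'$ equals $(ba'\pm ab')/2$ or $bb'$, according to the operation. Both $G$ and $aa'$ are affine functions of $\boldsymbol\zeta=(z,z',y)$. With

$$D=aa'-iG,\qquad E=aa'+iG,$$

we have $|E|=|D|\ge2$ and $E/D=z(t'')$. Only four pairs $(D,E)$ occur, so one absolute integer $C_1$ serves throughout. □

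*Proof of Theorem 4.* Theorem 3 reduces CQF to the recovery problem.

For the converse, Lemma 1(a) says that BP recovers $\mathbf e_1$ exactly when the system

$$\boldsymbol\lambda^H\mathbf a_1=1,\qquad y\ge1,\qquad y\,(1-|\boldsymbol\lambda^H\mathbf a_j|^2)\ge1\quad(j\ge2)$$

is feasible. By the ball bound, we may then take $y\le H=2^{2^K}$ with $K$ polynomially bounded. Compute $1/H$ by squaring $1/2$ repeatedly, and use Lemma 4 to force $z=z(1/H)$. Since $0<\frac12\operatorname{Im}z\le1/H$, recovery is equivalent to the feasibility of the constraints of Lemma 4 together with

$$\boldsymbol\lambda^H\mathbf a_1=1,\qquad|\boldsymbol\lambda^H\mathbf a_j|^2+\tfrac12\operatorname{Im}z\le1\quad(j\ge2).$$

This is an instance of CQF.

Finally, take an instance of PosSLP with output $v$. Replace $v$ by $2v-1$, so that the question becomes whether the output is nonnegative. Represent each integer of the program as $p/q$ with $q>0$, using

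$$\frac pq\pm\frac{p'}{q'}=\frac{(pq'\pm p'q)/2}{(qq'+0)/2},\qquad\frac pq\cdot\frac{p'}{q'}=\frac{pp'}{qq'}.$$

The numerators and denominators are computed by a program of the kind in Lemma 4. Add the constraint $\operatorname{Im}z(p)\ge0$ for the final numerator $p$. The resulting instance of CQF is feasible exactly when the original output is positive. □

**Corollary 2.** Suppose that a polynomial-time algorithm, possibly calling a solver for rational LPs, does the following. For all Gaussian-integer $\mathbf A,\mathbf x$ for which (1) is solvable, it returns a vector at $\ell^\infty$ distance less than $1/2$ from a minimizer of (2). Then CQF and PosSLP are in P.

*Proof.* Rational LPs are solvable in polynomial time [17]. On the matrices of Theorem 3, the first entry of the output has modulus greater than $1/2$ exactly in the feasible case. Theorem 4 gives the claim for PosSLP. □

**Remark 1.** The hardness persists for unit-norm columns, with a 2-sparse vector in place of $\mathbf e_1$. Choose $h$ with $4^h>\max_j\|\mathbf a_j\|_2^2$. By greedily subtracting squares, find integer vectors $\mathbf b_j$ with $\|\mathbf a_j\|_2^2+\|\mathbf b_j\|_2^2=4^h$. Replace $\mathbf a_j$ by the two columns $2^{-h}(\mathbf a_j;\pm\mathbf b_j)$, placing each $\mathbf b_j$ in new rows of its own, and replace $\mathbf x$ by $2^{-h}(\mathbf x;\mathbf 0)$. The new rows force the two coefficients to be equal. Thus each $s_j$ is split into two halves, and the $\ell^1$ norm is unchanged.

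## 3. WHAT LINEAR PROGRAMMING CAN RECOVER

Corollary 2 concerns algorithms that reproduce the output of BP whether or not that output is sparse. A sparse recovery algorithm has an easier task: it only has to agree with BP when BP succeeds.

### 3.1. Two linear programs

Let $\mathbf A$ and $\mathbf x$ have Gaussian-integer entries of modulus at most $B\ge1$. Put $Q=(nB^2)^n$ and $b=\lceil\log_2(16mQ^3)\rceil$.

We use a rational version of the folding construction of [6]. To a real number $u$, attach unknowns $g_0,\dots,g_b$, the linear constraints

$$g_0\ge|u|,\qquad g_l\ge|g_{l-1}-2^{-l}|\quad(1\le l\le b),\qquad g_b\le2^{-b},$$

and the affine form

$$p(u)=\sum_{l=1}^b\big(2^{1-l}g_{l-1}-4^{-l}\big).$$

Summing the identities $g_{l-1}^2=(g_{l-1}-2^{-l})^2+2^{1-l}g_{l-1}-4^{-l}$ shows that always $u^2\le p(u)+4^{-b}$. If $|u|\le1$, taking each $g_l$ equal to its lower bound is feasible and gives $p(u)\le u^2$.

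**Approach 1.**

Step 1) With $\mathbf y=\mathbf A^H\boldsymbol\lambda$, solve the LP that maximizes $\operatorname{Re}(\boldsymbol\lambda^H\mathbf x)$ subject to $p(\operatorname{Re}y_j)+p(\operatorname{Im}y_j)\le1$ for all $j$.

Step 2) For each $j$, find a nonzero Gaussian integer $u_j$, with real and imaginary parts in $[-Q,Q]$, that makes the smallest angle with $y_j$. (If $y_j=0$, take $u_j=1$.) Put $\alpha_j=u_j/|u_j|$.

Step 3) Apply real BP to the system $\sum_jr_j\mathcal R(\alpha_j\mathbf a_j)=\mathcal R(\mathbf x)$, and return $s_j=\alpha_jr_j$.

Step 2 takes polynomial time by continued fractions [17]. The LP of Step 1 has $O(n+mb)$ unknowns and constraints, and the LP of Step 3 has $m$ unknowns and $2n$ equations.

**Theorem 5.** Let $\mathbf A,\mathbf x$ be as above. Suppose that $\mathbf s^*$ is the unique minimizer of (2), and that the columns on its support are independent. Then Approach 1 returns $\mathbf s^*$. If all $|s_j^*|$ are rational, then deleting from Step 3 the columns with irrational $|u_j|$ gives a polynomial-time algorithm with the same output.

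*Proof.* We may assume $\mathbf s^*\ne\mathbf 0$. By Cramer's rule and Hadamard's inequality, a positive multiple of $\mathbf s^*$ has Gaussian-integer entries of modulus at most $Q$. In particular, $\|\mathbf s^*\|_1/|s_j^*|\le mQ$ on the support.

In Step 1, every feasible point has $|y_j|^2\le1+2\cdot4^{-b}$. The objective equals $\operatorname{Re}(\mathbf y^H\mathbf s^*)$, so the LP is bounded. Every $\boldsymbol\lambda$ with $\|\mathbf y\|_\infty\le1$ is feasible, so by duality the optimum is at least $\|\mathbf s^*\|_1$. With $\phi_j=s_j^*/|s_j^*|$ and sums over the support, an optimal point therefore satisfies

$$\sum_j|s_j^*|\,|y_j-\phi_j|^2=\sum_j|s_j^*|(|y_j|^2+1)-2\operatorname{Re}(\mathbf y^H\mathbf s^*)\le2\cdot4^{-b}\|\mathbf s^*\|_1.$$

Hence $|y_j-\phi_j|\le2^{-b}\sqrt{2mQ}<1/(8Q^2)$, and the angle between $y_j$ and $\phi_j$ is less than $1/(4Q^2)$. Distinct directions allowed in Step 2 differ by an angle of at least $1/(2Q^2)$. So $\alpha_j=\phi_j$ on the support.

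Each feasible $\mathbf r$ in Step 3 gives a solution of (1) with the same $\ell^1$ norm, and distinct vectors $\mathbf r$ give distinct solutions. The choice $r_j=|s_j^*|$ gives $\mathbf s^*$, so it is the unique minimizer.

If the $|s_j^*|$ are rational, then so are the $|u_j|$ on the support. The deletion therefore keeps $\mathbf s^*$ feasible, and it leaves an LP with rational coefficients of polynomial length. □

The independence assumption holds whenever $\|\mathbf s^*\|_0<\mathit{Spark}(\mathbf A)$, and hence throughout the range of Theorem 1. No lower bound on the margin by which BP succeeds is needed. For general moduli, Step 3 contains square roots, and we do not claim a polynomial running time for it.

### 3.2. One fixed linear program

For arbitrary complex data, the LP of [1] can be summed over several global rotations.

**Theorem 6.** Let $R\ge\sqrt m/2$ be an integer, and put $\alpha_r=e^{i\pi r/(2R)}$. If complex BP recovers all $(k+1)$-sparse vectors for $\mathbf A$, then every $k$-sparse vector $\mathbf s^*$ is the unique minimizer of

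$$\sum_{r=0}^{R-1}\|\mathcal R(\alpha_r\mathbf s)\|_1\quad\text{subject to }\ \mathbf A\mathbf s=\mathbf A\mathbf s^*.$$

*Proof.* Multiply the objective by $\sin(\pi/(4R))$, and call the resulting norm $\Phi$. It is a sum over coordinates. For a scalar $\zeta$, summing the cosines gives $\Phi(\zeta)=|\zeta|\cos\psi$ with $|\psi|\le\pi/(4R)$. Thus

$$(1-2/m)\|\mathbf v\|_1\le\Phi(\mathbf v)\le\|\mathbf v\|_1.$$

Let $\mathbf v\ne\mathbf 0$ lie in the kernel of $\mathbf A$, and let $I$ be the support of $\mathbf s^*$. For any set $I'$ of at most $k+1$ indices, the vectors $\mathbf v_{I'}$ and $-\mathbf v_{I'^c}$ have the same image, so the hypothesis gives $\|\mathbf v_{I'}\|_1<\|\mathbf v_{I'^c}\|_1$. Take $I'=I\cup\{l\}$, where $v_l$ is a largest entry outside $I$. Then

$$\|\mathbf v_I\|_1<\|\mathbf v_{I^c}\|_1-2|v_l|\le(1-2/m)\|\mathbf v_{I^c}\|_1.$$

It follows that $\Phi(\mathbf s^*+\mathbf v)\ge\Phi(\mathbf s^*)-\Phi(\mathbf v_I)+\Phi(\mathbf v_{I^c})>\Phi(\mathbf s^*)$. □

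For unit-norm columns, Theorems 2 and 6 show that this LP succeeds whenever $\|\mathbf s^*\|_0<\frac12(1+M(\mathbf A)^{-1})-1$. The factor of two lost in [1] becomes a loss of one unit, at the price of $O(m^{3/2})$ unknowns.

## 4. CONCLUSIONS

We have shown that deciding whether complex BP recovers a 1-sparse vector is exactly as hard as convex quadratic feasibility, and at least as hard as PosSLP. A polynomial-time reduction of complex BP to rational linear programming, even one that only roughly preserves the minimizer, would put both problems in P. Yet for Gaussian-integer data, two LPs recover every vector in the uniqueness range that complex BP recovers.

The hardness results are worst-case, and the separation from linear programming is conditional on CQF not being in P. They concern the output of BP, and they do not say that the sparsest solution of our instances is hard to find by other means. We have not shown that complex BP is complete for general SOCP, and this remains a natural question.
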